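# Envy-Free Orientations in Hypergraphs: A Subsidy Threshold at Rank Five for Binary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much subsidy makes an orientation envy-free when $n$ agents are the vertices of a hypergraph and the items are its edges. Valuations are additive, and each agent's best item is worth 1. Li, Sun, Suzuki and Xing showed that a total subsidy of $n/2$ suffices in multigraphs, whereas unrestricted instances may need $n-1$. We ask whether a constant fraction can still be saved when every item is incident to at most $r$ agents. We show that it cannot once $r\ge5$. For infinitely many $n$, we construct instances with binary values that need $n-8$ at rank five, and instances that need exactly $n-1$ at rank six. The same instances need no subsidy if one item may go to a non-incident agent. We then prove that five is the exact threshold for binary additive valuations. For these, the worst-case subsidy is exactly $\lfloor 3n/4\rfloor$ at rank three, and lies between $5\lfloor n/6\rfloor$ and $179n/180$ at rank four.

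## 1 Introduction

An allocation of indivisible items is envy-free (EF) if every agent likes her own share at least as much as anyone else's. This is often impossible without money. If $n$ agents all value a single item at 1, then each of the $n-1$ agents who miss it must be paid 1. Halpern and Shah [HS19] initiated the study of the total payment, or *subsidy*, that envy-freeness requires. Brustle et al. [BDN+20] proved that for additive valuations with item values at most 1, the single-item example is the worst case.

That example relies on an item that everyone wants. In the graph model of Christodoulou et al. [CFKS23], each item is an edge that matters only to its two endpoints, and an *orientation* gives every item to one of them. Li et al. [LSSX25] showed that this restriction halves the cost: if valuations are additive and each agent's best item is worth 1, then every multigraph has an EF orientation with subsidy at most $n/2$. Disjoint edges show that this is tight.

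In this work, we ask how far this saving extends. Suppose that every item is incident to at most $r$ agents, so that the instance is a hypergraph of *rank* $r$. Disjoint items require a subsidy of $(1-1/r)n$. This expression agrees with the known answers at both $r=2$ and $r=n$, so it is the natural guess for the ranks in between. We show that the guess fails already for $r=3$, and that from $r=5$ on no constant fraction can be saved.

### 1.1 Main results

Table 1 summarizes the results. All of them concern orientations and use the normalization of [LSSX25]. *Binary* means additive with item values in $\{0,1\}$. Every lower bound uses binary valuations, and therefore holds for any class that contains them.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Rank 2 & additive | $n/2$ [LSSX25] | $\lfloor n/2\rfloor$ [LSSX25] |
| Rank 3 & binary | $\lfloor 3n/4\rfloor$ (Theorem 8) | $\lfloor 3n/4\rfloor$ (Example 6) |
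| Rank 4 & binary | $179n/180$ (Theorem 8) | $5\lfloor n/6\rfloor$ (Example 7) |
| Rank 5 & additive | $n-1$ (Theorem 1) | $n-8$ for $n=56,84,\dots$ (Theorem 4) |
| Rank $\ge6$ & additive | $n-1$ (Theorem 1) | $n-1$ for $n=12,18,\dots$ (Theorem 3) |

*Table 1: Bounds on the worst-case subsidy.*

Our main result is the lower bound for rank five. Each item in the construction is valued by at most five agents, and each agent values at most six items. Nevertheless, the subsidy is within an additive constant of the unrestricted worst case. The instance has one more item than agents, so someone must receive two. We arrange that the resulting envy cannot be contained, and compensation spreads to almost every agent.

We then prove that rank five cannot be lowered for binary valuations. In ranks three and four, every large connected hypergraph with more items than agents contains a small group of agents that can absorb a surplus item without spreading envy. Removing such groups one at a time leaves a constant fraction of the agents unpaid. The same argument shows that, for binary valuations, the guess $(1-1/r)n$ is correct up to rounding when any two items share at most one agent.

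Our upper bounds for ranks three and four are existence results for binary valuations. We do not prove them for general additive valuations, and we do not determine the exact constant for rank four.

### 1.2 Related works

**Graph and Hypergraph Orientation.** The closest work is [LSSX25]. Besides the $n/2$ bound, it proves that $n-1$ suffices and $n-2$ can be necessary for monotone valuations on multigraphs. That lower bound uses complementary items, whereas ours are additive. Kanellopoulos et al. [KNP+26] study the complexity of EF orientations of multigraphs, including the option of leaving items unallocated. Items with more than two incident agents have been considered for relaxations of envy-freeness [DEGK25, LSS26]. We are not aware of earlier subsidy bounds for orientations in terms of the rank.

**Fair Division with Subsidy.** One unit per agent suffices for binary valuations [HS19], for additive goods [BDN+20], and for additive mixtures of goods and chores [LMS26]. For general monotone valuations without the orientation constraint, Dupré la Tour et al. [DMS27] recently obtained $O(\log n)$ per agent.

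**Techniques.** The minimal clusters used below are envy-free matchings in the sense of Aigner-Horev and Segal-Halevi [AS22], with small bundles in place of items. The partition into levels in Section 4.2 is a version of the standard decomposition of a most balanced orientation; see Frank and Murota [FM22]. Our structural argument concerns families of 4-sets with no singleton intersection, whose extremal theory was studied by Keevash et al. [KMW06]. We use no results from these three papers.

## 2 Preliminaries

An instance consists of a hypergraph $H=(N,E)$ with $n$ agents and $m$ items. We identify an item with its nonempty set of incident agents, and different items may have the same set. The hypergraph has *rank $r$* if every item has at most $r$ agents. It is *linear* if any two items share at most one agent.

Each agent $i$ has an additive valuation $v_i\ge0$ with $v_i(e)=0$ whenever $i\notin e$. As in [LSSX25], we assume that $\max_e v_i(e)=1$ for every $i$. In the *unit instance* of $H$, every agent values each incident item at 1.

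An *orientation* $\mathbf A=(A_i)_{i\in N}$ gives every item to one of its agents. With payments $\mathbf p\ge0$, the *utility* of agent $i$ is $u_i=v_i(A_i)+p_i$. The pair $\{\mathbf A,\mathbf p\}$ is EF if
$$u_i\ge v_i(A_j)+p_j\qquad\text{for all }i,j\in N,$$
and its subsidy is $\sum_i p_i$. An EF orientation of a disjoint union restricts to an EF orientation of each part, so lower bounds add over disjoint unions.

**Theorem 1** (Brustle et al. [BDN+20]). *Suppose that valuations are additive with item values in $[0,1]$. Pad the instance with worthless dummy items, and allocate in rounds, each time using a maximum-weight matching that gives every agent one remaining item. The result can be made EF with subsidy at most $n-1$.*

This bound also holds for orientations. Add at least $nm$ dummy items. In each matching, replace any item matched to a non-incident agent by a dummy. If only dummies are matched while a real item remains, give that item to an incident agent in place of her dummy. Neither change lowers the weight, and all real items are oriented within $m$ rounds.

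**Blocks and Clusters.** The *viewers* of a nonempty bundle are the agents incident to all of its items. A *block* is a bundle of one or two items that has at least one viewer. A *cluster* is a family of $q\ge1$ pairwise disjoint blocks that have at most $q$ viewers altogether. Its *size* is the number of items in it.

## 3 Subsidy Lower Bounds for Hypergraphs

All our constructions have $n+1$ items. The following lemma shows that such an instance is cheap only if it has a small cluster.

**Lemma 2.** *Consider the unit instance of a hypergraph with $n+1$ items in which every agent lies in some item. Let $\{\mathbf A,\mathbf p\}$ be an EF orientation, and let $S=\{i:u_i\ge2\}$. Then:*

- *(a) $S\neq\emptyset$, and the subsidy is at least $|S|-1$;*
- *(b) two agents who lie in the same items are either both in $S$ or both outside $S$;*
- *(c) if $S\ne N$, then every $i\in S$ holds a block $B_i\subseteq A_i$ whose viewers all belong to $S$.*

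*Proof.* Some agent holds two items, so $S\ne\emptyset$. Every agent values some item at 1, and she either holds it or does not envy its holder. Hence $u_i\ge1$ for all $i$, and
$$\sum_i p_i=\sum_i u_i-(n+1)\ge 2|S|+(n-|S|)-(n+1)=|S|-1.$$
Agents with identical valuations have equal utilities in an EF outcome, which gives (b).

For (c), let $i\in S$. If $A_i=\emptyset$, then $p_i\ge2$, and envy-freeness gives $S=N$. If $|A_i|=1$, then $p_i\ge1$, so every viewer of $A_i$ has utility at least 2. If $|A_i|\ge2$, take any two items of $A_i$. Each of their viewers again has utility at least 2. ∎

### 3.1 An Exact Bound for Rank Six

We start with the simpler construction.

**Theorem 3.** *For every $t\ge2$, there is a binary instance of rank six with $n=6t$ agents in which every EF orientation requires a subsidy of at least $n-1$.*

*Proof.* Arrange $2t$ groups $G_1,\dots,G_{2t}$ of three agents in a cycle. The *link* $L_j$ consists of items equal to $G_j\cup G_{j+1}$. It has two items if $j$ is odd and four if $j$ is even, except that $L_2$ has five. There are $6t+1$ items, and we take the unit instance.

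By Lemma 2(a), it suffices to prove that $S=N$. Suppose not. By Lemma 2(b), $S$ is a union of groups. Take a maximal run of $\ell$ consecutive groups in $S$. Its agents hold $3\ell$ disjoint blocks as in Lemma 2(c).

If $\ell=1$, both neighboring groups lie outside $S$. Each of the three blocks must then contain an item from each of the two links at this group. This is impossible, because one of these links has only two items.

If $\ell\ge2$, each block contains an item from a link joining two groups of the run. Otherwise the block would lie in a single link leaving the run, and would have viewers outside $S$. The sizes of the $\ell-1$ links inside the run alternate between two and four, apart from the one extra item. These links therefore contain at most $3(\ell-1)+2<3\ell$ items, a contradiction. ∎

### 3.2 A Bound for Rank Five

Shrinking the groups does not preserve this argument, because two identical agents with four items can often form two blocks that nobody else views. We prevent this by adding a third agent who sees all but one of their items.

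**Theorem 4.** *For every $t\ge2$, there is a binary instance of rank five with $n=28t$ agents, each valuing at most six items, in which every EF orientation requires a subsidy of at least $n-8$.*

Adding agents with one private item each gives a lower bound of $n-35$ for every $n\ge56$.

**Construction.** Let $\Gamma$ be the prism formed by two cycles of length $2t$, with corresponding vertices joined by *rungs*. It is cubic and bipartite, with color classes $Z_0$ and $Z_1$ of size $2t$. Call all vertices of $Z_1$ except one *light*.

At each vertex $z$, place seven agents: one *hub*, and one *couple* of two agents for each of the three edges at $z$. Create the following items.

- For every two couples at $z$, create two *inner items*, each consisting of these four agents and the hub. If $z$ is light, delete one of its six inner items.
- For every edge of $\Gamma$, create one *outer item*, consisting of the two couples associated with that edge.

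There are $28t$ agents and $24t-(2t-1)+6t=28t+1$ items. We take the unit instance.

We use one property of $\Gamma$: *every cut with at least two vertices on each side has at least four edges.* If the cut splits both cycles, it contains two edges of each. If it splits neither, it contains all $2t$ rungs. If it splits exactly one, it contains two edges of that cycle. One side then lies entirely within that cycle, and its vertices contribute at least two rungs.

*Proof of Theorem 4.* By Lemma 2(a), it suffices to prove that $|S|\ge n-7$. Assume that $S\ne N$, and fix the blocks $B_i$ of Lemma 2(c). Each couple lies inside or outside $S$. Call a vertex *full* if all seven of its agents are in $S$, and *partial* if some but not all are.

We first describe a partial vertex $z$.

1. *The hub is in $S$.* Otherwise some couple at $z$ is in $S$, and each of its two blocks contains an item avoiding the hub. The couple lies in only one such item, namely its outer item.

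2. *The hub's block is viewed by a couple $K\subseteq S$.* This block consists of one or two inner items, and any two inner items at $z$ have a couple in common.

3. *No other couple at $z$ is in $S$.* Suppose that $K'\subseteq S$. Then the third couple lies outside $S$, so each of the five blocks held at $z$ contains an item avoiding it. At most four such items are available to these agents: two inner items, and the outer items of $K$ and $K'$.

4. *The outer item of $K$ is by itself a block held at $z$.* The three blocks held at $z$ consist of items containing $K$. There are at most five such items, so one of the blocks is a single item. It cannot be inner, since an inner item contains a second couple at $z$.

By step 4, the couple at the other end of this outer item is in $S$. That end cannot be partial, since step 4 would then place the same item there. It is therefore full. As $S\neq\emptyset$, the set $X$ of full vertices is nonempty.

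Now consider the $7|X|$ blocks held at full vertices. Every agent lies in at most one outer item, so a block with no inner item is a single outer item. Both of its couples are in $S$. By step 4, its other end is not partial, and hence is full. Thus each of these blocks contains an inner item at a vertex of $X$, or the outer item of an edge with both ends in $X$.

Let $\lambda$ be the number of light vertices in $X$, and let $\partial$ be the number of edges leaving $X$. Since the blocks are disjoint,
$$7|X|\le(6|X|-\lambda)+\frac{3|X|-\partial}{2},\qquad\text{that is,}\qquad \partial\le|X|-2\lambda. \tag{1}$$
Write $x_a=|X\cap Z_a|$. We have $\lambda\ge x_1-1$. Since $\Gamma$ is cubic and bipartite, we also have $3(x_0-x_1)\le\partial$. Hence
$$\partial\le x_0-x_1+2\le\partial/3+2,$$
so $\partial\le3$. A single vertex violates (1), so $|X|\ge2$. By the cut property, at most one vertex lies outside $X$. Therefore $|S|\ge n-7$. ∎

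The entire cost in both theorems comes from having to orient one item.

**Proposition 5.** *Each instance of Theorems 3 and 4 has a complete allocation that is EF without subsidy and gives only one item to a non-incident agent.*

*Proof.* We set aside one item $e$ and give every agent exactly one incident item.

In Theorem 3, take $e\in L_2$. Each group then takes one item from its link of size two and two items from its other link.

In Theorem 4, let $e$ be an inner item at the vertex of $Z_1$ that is not light. Give the outer items of the rungs to their ends in $Z_0$, and all other outer items to their ends in $Z_1$. Every vertex now has as many unserved agents as inner items. Each couple lies in at least three of these items. The hub lies in all of them, as does the union of any two couples. Hall's theorem completes the matching.

Finally, give $e$ to an agent whose item is disjoint from $e$. Every agent values her own bundle at 1 and every other bundle at no more than 1. ∎

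### 3.3 Bounds for Ranks Three and Four

Two small instances already exceed $(1-1/r)n$. In both, we use the following consequence of Lemma 2(c): if $j\notin S$, then each of the $|S|$ blocks contains an item avoiding $j$.

**Example 6.** Let $N=\{1,2,3,4\}$. The items are $N\setminus\{1\}$, $N\setminus\{2\}$, $N\setminus\{3\}$ and two copies of $N\setminus\{4\}$. Suppose that $S\ne N$. Each item avoids one agent, so at most two agents lie outside $S$. Each of them is then avoided by at least $|S|\ge2$ items. This forces $S=\{1,2,3\}$, but only two items avoid agent 4. Hence $S=N$, and the subsidy is at least 3.

For general $n$, take $\lfloor n/4\rfloor$ copies and let any remaining agents share one item. This instance has rank three and requires $n-\lceil n/4\rceil=\lfloor3n/4\rfloor$.

**Example 7.** Take the graph on six agents that consists of two disjoint triangles joined by an edge. For each of its seven edges, create an item consisting of the four agents *not* on that edge.

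Suppose that $Y=N\setminus S$ is nonempty. The blocks correspond to $6-|Y|$ disjoint sets of at most two edges, each covering $Y$. Thus $|Y|\le4$, and every vertex of $Y$ has degree at least $6-|Y|$. Two vertices have degree three and the rest have degree two, so $|Y|=4$. But two disjoint perfect matchings of $Y$ form a 4-cycle, and the graph has none. Hence the subsidy is at least 5.

Disjoint copies, padded with agents who have private items, give $5\lfloor n/6\rfloor$ at rank four.

## 4 Improved Bounds for Binary Valuations

We now show that, for binary valuations, the constructions of Theorems 3 and 4 have no counterpart in lower rank. Throughout this section, $(\mathcal H,k)$ is one of the following:

- the hypergraphs of rank three, with $k=4$;
- the hypergraphs of rank four, with $k=180$;
- the linear hypergraphs of rank $r\ge3$, with $k=r$.

In each case, $k\ge3$ and $k$ is at least the rank. Each class is closed under deleting items, deleting agents, and shrinking items to nonempty subsets.

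**Theorem 8.** *Every binary instance on a hypergraph in $\mathcal H$ has an EF orientation with payments in $\{0,1\}$ and subsidy at most $n-\lceil n/k\rceil$.*

The bound is tight for rank three by Example 6. It is tight for linear hypergraphs by taking disjoint items of size $r$, with one smaller item if necessary.

The proof rests on the following structural fact, which is proved in Appendix A.

**Lemma 9.** *Every connected hypergraph in $\mathcal H$ with $m>n>k$ has a cluster of size at most $k$.*

We need some terminology. The *load* of an agent is the number of items she holds, and she is *empty* if her load is zero. Draw an arc $i\to j$ if $i$ holds an item containing $j$. *Shifting* along a simple directed path passes one such item along each arc. This lowers the load of the first agent by one, raises that of the last by one, and leaves all other loads unchanged. A set of agents is *closed* if no arc leaves it. A closed set holds exactly the items contained in it.

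### 4.1 Loads at Most Two

Call an orientation *low* if all loads are at most two. If $H$ has a low orientation, let $d(H)$ be the smallest number of empty agents in one. In this subsection, an agent need not lie in any item.

**Lemma 10.** *If $H$ has a low orientation and every set $Y$ of agents meets at least $|Y|-\delta$ items, then $d(H)\le\delta$.*

*Proof.* Take a low orientation with $d(H)$ empty agents. Let $Y$ consist of the agents from which an empty agent is reachable, including the empty agents themselves. No agent in $Y$ has load two, since otherwise a shift would reduce the number of empty agents. Every item meeting $Y$ is held in $Y$. Thus $Y$ meets exactly $|Y|-d(H)$ items. ∎

The next lemma selects the set $T$ of agents who will have utility two.

**Lemma 11.** *If $H\in\mathcal H$ has a low orientation, then it has a low orientation $\mathbf A$ and a set $T\subseteq N$ such that:*

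- *(a) $T$ contains every agent of load two and no empty agent;*
- *(b) for every $i\in T$, all viewers of $A_i$ belong to $T$;*
- *(c) $|T|+h\le kW+d(H)$, where $h$ is the number of empty agents and $W$ is the number of agents of load two.*

*Proof.* We use induction on $n$. Call a low orientation *optimal* if it has $d(H)$ empty agents. If an optimal orientation has no agent of load two, take $T=\emptyset$.

Otherwise, the agents reachable from an agent of load two form a closed set. It contains no empty agent, by optimality. Among all optimal orientations, choose a smallest closed set $C$ that contains an agent of load two and no empty agent. Let $c=|C|$, and let $E_C$ be the set of items contained in $C$. Then $|E_C|=c+s$ for some $s\ge1$.

We will give bundles of one or two items of $E_C$ to a nonempty set $S\subseteq C$, so that all viewers of these bundles lie in $S$. Let $W_S$ be the number of agents in $S$ who receive two items. Let $H'$ be obtained by deleting $S$ and these bundles. We will ensure that every other item keeps an agent, that $H'$ has a low orientation, and that for some $\delta$,
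$$d(H')\le d(H)+\delta\qquad\text{and}\qquad |S|+\delta\le kW_S. \tag{2}$$
This suffices: apply the induction hypothesis to $H'$ to obtain $T'$, and put $T=T'\cup S$. Properties (a) and (b) are immediate, and (c) follows from (2).

If $c\le ks$, take $S=C$ with its current bundles. Then $W_S=s$, and (2) holds with $\delta=0$. From now on, assume that $c\ge ks+1$.

*Step 1: the structure of $C$.* Call an orientation of $(C,E_C)$ *balanced* if all loads are one or two. Any balanced orientation can replace the current one on $C$ without affecting optimality. By the minimality of $C$, in every balanced orientation each agent of load two reaches all of $C$. In particular, $(C,E_C)$ is connected. We derive two further facts.

- (i) *Every nonempty $Y\subseteq C$ meets at least $|Y|+1$ items of $E_C$.*

  In a balanced orientation, $Y$ holds at least $|Y|$ items. If $Y$ contains an agent of load two, we are done. Otherwise, a path from such an agent enters $Y$, which gives an item that meets $Y$ and is held outside it.

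- (ii) *If $X\subseteq C$ contains more than $|X|$ items, then $|C\setminus X|\le s-1$.*

  Choose a balanced orientation that minimizes the total load of $X$. Some agent of $X$ has load two. Every agent of $C\setminus X$ also has load two, since otherwise a shift would lower the load of $X$. Only $s$ agents of $C$ have load two.

*Step 2: choosing $S$.* By Lemma 9, $(C,E_C)$ has a cluster of size at most $k$. Take one of minimum size. Suppose that it has $q$ blocks, of which $w$ have two items, so that $q+w\le k$. Let $S$ be the set of viewers of its blocks.

By minimality, every nonempty proper subfamily has more viewers than blocks. It follows that $|S|=q$ and, by Hall's theorem, that the blocks can be assigned to distinct viewers. We assign them in this way.

If $w\ge1$, then $W_S=w$, and we put $\delta=2w-1$.

If $w=0$, choose an item of $E_C$ that meets both $S$ and $C\setminus S$. One exists because $(C,E_C)$ is connected and $q\le k<c$. Add it to the bundle of one of its agents in $S$. The viewers of that bundle still lie in $S$. In this case $W_S=1$, and we put $\delta=0$.

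The second inequality in (2) holds in both cases. For $w=0$ it says that $q\le k$, and for $w\ge1$ we have $q+2w-1\le k+w-1\le kw$.

*Step 3: orienting the remaining items.* We claim that for every $X\subseteq C\setminus S$, at most $2|X|$ unassigned items of $E_C$ are contained in $S\cup X$. Suppose that $2|X|+1$ such items exist.

If $|X|<w$, take these items as single blocks. Add the $q-w$ single blocks of the cluster and $w-|X|-1$ of its two-item blocks. This gives $q+|X|$ disjoint blocks whose viewers lie in $S\cup X$. They form a cluster of size $q+w-1$, contradicting minimality.

If $|X|\ge w$, then $S\cup X$ contains at least $(q-w)+2|X|+1>|S\cup X|$ items. By (ii), $|X|\ge c-q-s+1$. At least $q+1$ items have been assigned, so
$$2(c-q-s+1)+1\le c+s-q-1,$$
and hence $c\le3s+k-4$. However, $(k-3)(s-1)\ge0$ gives $c\ge ks+1\ge3s+k-2$. This proves the claim.

By the claim and Hall's theorem, applied with two copies of each agent, the unassigned items of $E_C$ have a low orientation on $C\setminus S$. The single blocks of the cluster lie inside $S$, so at most $\delta+1$ assigned items meet $C\setminus S$. By (i), every $Y\subseteq C\setminus S$ therefore meets at least $|Y|-\delta$ unassigned items of $E_C$. Lemma 10 gives a low orientation on $C\setminus S$ with at most $\delta$ empty agents.

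All items outside $E_C$ keep their holders, who lie outside $C$ because $C$ is closed. This gives a low orientation of $H'$ with at most $d(H)+\delta$ empty agents, and establishes (2). ∎

### 4.2 Arbitrary Loads

*Proof of Theorem 8.* Items that nobody values can be oriented arbitrarily. Shrink every other item to the set of agents who value it. We may thus assume that we have a unit instance in which every agent lies in some item.

Choose an orientation that minimizes the sum of the squared loads. The *level* of agent $i$ is the largest load of an agent from which $i$ is reachable, including $i$ herself. Let $N_t$ be the set of agents of level $t$. All levels are at least one.

An agent of $N_t$ has load $t-1$ or $t$, since otherwise a shift would lower the sum of squares. Moreover, levels do not decrease along arcs. Hence an item held in $N_t$ contains only agents of level at least $t$. We treat the levels separately and move items only within a level.

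*Level one.* Keep the orientation, and pay 1 to each empty agent, so that every utility is 1. Every agent of $N_1$ lies in an item held in $N_1$, and an item has at most $k$ agents. Thus at least $|N_1|/k$ agents of $N_1$ hold an item and are unpaid.

*Level $t\ge2$.* Let each agent keep $t-2$ of her items. Shrink the other items held in $N_t$ to their agents in $N_t$. The resulting hypergraph $H_t$ has an orientation with loads in $\{1,2\}$, so $d(H_t)=0$. Reorient it using Lemma 11, and let $T$ be the set provided there.

Choose payments so that $u_i=t$ for $i\in T$ and $u_i=t-1$ for $i\in N_t\setminus T$. By Lemma 11(a), every payment is 0 or 1. Let $R$ be the number of agents of $N_t\setminus T$ who hold one item of $H_t$. Exactly $W+R$ agents of $N_t$ are unpaid, and Lemma 11(c) gives
$$|N_t|=|T|+h+R\le k(W+R).$$

Summing over the levels, at least $n/k$ agents are unpaid. It remains to check that no agent $j$ envies an agent $i\in N_t$. Note that $v_j(A_i)+p_i\le u_i\le t$.

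- If $j$ has a higher level, then $u_j\ge t$.
- If $j$ has a lower level, she values no item of $A_i$, and $p_i\le1\le u_j$.
- If $j\in N_t$, then $u_j\ge u_i$ unless $t\ge 2$, $i\in T$ and $j\notin T$. In that case, Lemma 11(b) shows that some item of $A_i$ is worthless to $j$. Hence $v_j(A_i)+p_i\le t-1=u_j$. ∎

## 5 Conclusion

The $n/2$ bound for additive valuations on multigraphs has no analogue with a constant below one once items may have five incident agents. For binary valuations, five is exactly the rank at which the saving disappears.

Several questions remain. First, we do not know whether general additive valuations allow a constant fraction to be saved in ranks three and four. Second, the exact constant for binary valuations in rank four is open, and we have not optimized the value 180. Finally, it would be interesting to know whether the one-unit-per-agent guarantee of [LSSX25] for monotone valuations extends to orientations of rank three.

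## References

- [AS22] E. Aigner-Horev and E. Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. *Information Sciences*, 2022.
- [BDN+20] J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. *EC*, 2020.
- [CFKS23] G. Christodoulou, A. Fiat, E. Koutsoupias and A. Sgouritsa. Fair allocation in graphs. *EC*, 2023.
- [DEGK25] A. Deligkas, E. Eiben, T.-L. Goldsmith and V. Korchemna. EF1 and EFX orientations. *IJCAI*, 2025.
- [DMS27] M. Dupré la Tour, S. Mackenzie and M. Suzuki. Logarithmic subsidies suffice for envy-freeness with monotone valuations. arXiv:2612.40813.
- [FM22] A. Frank and K. Murota. Decreasing minimization on M-convex sets: background and structures. *Mathematical Programming*, 2022.
- [HS19] D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.
- [KMW06] P. Keevash, D. Mubayi and R. M. Wilson. Set systems with no singleton intersection. *SIAM Journal on Discrete Mathematics*, 2006.
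- [KNP+26] S. Kanellopoulos, E. Nemery, C. Pergaminelis, M. M. Sotiriou and M. Vasilakis. EF(X) orientations: a parameterized complexity perspective. arXiv:2512.25033.
- [LMS26] X. Lu, S. Mackenzie and M. Suzuki. Optimal subsidy bounds for goods and chores: one dollar each suffices. arXiv:2607.10089.
- [LSS26] T. Lianeas, A. Sgouritsa and M. M. Sotiriou. EFX allocation in (multi)hypergraphs. arXiv:2608.03171.
- [LSSX25] B. Li, A. Sun, M. Suzuki and S. Xing. On the subsidy of envy-free orientations in graphs. arXiv:2502.13671.

## Appendix A. Missing Proof from Section 4

We prove Lemma 9. Suppose that $H\in\mathcal H$ is connected, that $m>n>k$, and that $H$ has no cluster of size at most $k$. The definition of a cluster gives three facts, the last of which we use only when $k\ge4$.

- **(F1)** Two items that intersect share at least two agents.
- **(F2)** A nonempty set $X$ of at most $k$ agents contains at most $|X|-1$ items.
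- **(F3)** There are no two disjoint pairs of items whose intersections are the same set of two agents.

A connected linear hypergraph with at least two items violates (F1), so only ranks three and four remain.

### A.1 Rank Three

If two items both meet a third, then each contains two of its at most three agents, so they meet each other. By connectivity and (F1), any two items share at least two agents.

We claim that all items contain a common pair $A$. This is clear if some item has size two. Otherwise, since $n\ge5$, there are items $\{a,b,c\}$ and $\{a,b,d\}$ with $c\ne d$. An item not containing $\{a,b\}$ is, up to symmetry, $\{a,c,d\}$. These three triples have no common pair, so no item can contain a fifth agent. This contradicts $n\ge5$.

Thus every item is $A$ or $A\cup\{z\}$ for some $z$, and by (F2) no set occurs more than twice. Any four items can therefore be split into two pairs with intersection $A$. This contradicts (F3).

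### A.2 Rank Four

We first bound the number of items through a small set of agents.

**Claim 12.** *Any three agents lie together in at most five items, and any two in at most six.*

*Proof.* Suppose that six items contain a 3-set $X$. By (F2), no set occurs more than three times among them. List them with equal sets consecutive, and pair the $j$th with the $(j+3)$th. Each pair has intersection $X$, so the three pairs form a cluster of size six, a contradiction.

Now consider the items containing a 2-set $A$. Call $f\setminus A$ the *remainder* of such an item $f$, and join two items if their remainders are disjoint. By (F3), this graph has no two disjoint edges, so its edges, if any, form a triangle or a star.

If they form a triangle, there is no fourth item, since its remainder would have to meet three disjoint sets. Otherwise, after deleting at most one item, the remainders pairwise intersect. Pairwise intersecting sets of size at most two either have a common element or lie in a 3-set. In the first case there are at most five of them, by the previous paragraph. In the second there are at most four, by (F2). ∎

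Call an item *splitting* if it is the union of two disjoint 2-sets, its *halves*, such that every other item meeting it does so in exactly one of the halves. Since $H$ is connected, the halves are uniquely determined.

**Claim 13.** *$H$ has a splitting item.*

*Proof.* Consider the intersection graph of the items, and fix an item $f$. By (F1) and Claim 12, $f$ has at most $\binom42\cdot5=30$ neighbors. An item at distance two from $f$ contains $g\setminus f$ for some neighbor $g$ with $|g\setminus f|=2$, so there are at most $30\cdot5$ such items. Since $m\ge182$, there is a shortest path $e_0,e_1,e_2,e_3$ of length three.

By (F1), we can write $e_1=L\cup A$ and $e_2=A\cup R$, where $L\subseteq e_0$, $R\subseteq e_3$, and all three sets have size two. The sets $e_0$, $A$ and $e_3$ are pairwise disjoint.

An item containing exactly one agent of $A$ would meet $L$ and $R$, by (F1). It would then contain two agents of each of $e_0$ and $e_3$, and so have size at least five. Thus every item meeting $A$ contains $A$.

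Call an item containing $A$ *left* if it meets $e_0$, and *right* if it meets $e_3$. Its other two agents then lie in $e_0$ or in $e_3$, respectively. A left item and a right item therefore have intersection $A$. By (F3), there cannot be two of each, so by symmetry we may assume that $e_2$ is the only right item.

Every other item containing $A$ now avoids $R$. Every item that avoids $A$ and meets $e_2$ contains $R$, by (F1). Hence $e_2$ is splitting. ∎

Replace every splitting item by its two halves, and call the connected components of the resulting hypergraph *pieces*. Every piece contains a half, because $H$ is connected. For a piece $P$, let $b(P)$ be the number of halves in it, counted with multiplicity, and let $e(P)$ be the number of non-splitting items in it. Then
$$m=\sum_P\bigl(e(P)+b(P)/2\bigr). \tag{3}$$

**Claim 14.** *Every piece $P$ either has $|P|\le12$ and $b(P)\le2$, or has $|P|=2$, $e(P)=0$ and $b(P)=3$.*

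*Proof.* Let $A\subseteq P$ be a half of a splitting item $x$. Let $F$ be the set of other items meeting $A$. Every $f\in F$ satisfies $f\cap x=A$, and $|F|\le5$ by Claim 12. As before, call $f\setminus A$ the remainder of $f$. By (F1):

> $(\ast)$ If an item avoids $A$ and meets some $f\in F$, then it meets $f$ exactly in its remainder, and this remainder has size two.

Moreover, if $|F|\ge3$, the remainders pairwise intersect. Otherwise, two items with disjoint remainders, together with $x$ and a third item of $F$, would violate (F3). This leaves two cases.

*Case 1: $|F|\le2$ and the remainders are pairwise disjoint.* By $(\ast)$, an item of $F$ of size four is splitting, and a smaller one meets no item outside $F\cup\{x\}$. Hence $P$ consists of $A$ and the agents of the smaller items. We have $|P|\le4$ and $b(P)\le3$. If $b(P)=3$, then $P=A$ and $e(P)=0$.

*Case 2: $|F|\ge2$ and the remainders pairwise intersect.* Each item of $F$ shares at least three agents with another, so none is splitting. Let $U$ be the union of the remainders, and let $J$ be the set of items that avoid $A$ and meet $U$.

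If $J=\emptyset$, then $P=A\cup U$, $|P|\le12$ and $b(P)=1$.

Suppose that $J\ne\emptyset$. By $(\ast)$, an item of $J$ contains every remainder that it meets. Since the remainders pairwise intersect, it contains all of $U$, and every remainder has size two.

- *If $|U|=2$,* then every item of $F$ meets every item of $J$ in $U$, so (F3) gives $J=\{g\}$. Any item outside $F\cup\{g\}$ that meets $g$ avoids $U$, and so contains two agents of $g\setminus U$. If $|g|=4$, then $g$ is splitting, $P=A\cup U$ and $b(P)=2$. If $|g|\le3$, then $P=A\cup g$ and $b(P)=1$.

- *If $|U|\ge3$,* then each $g\in J$ has at most one agent outside $U$. By (F1), every item meeting $g$ meets $U$, and hence belongs to $F\cup J$. Also, $g$ is not splitting, because it meets two items of $F$ in distinct overlapping pairs. Thus $P$ is the union of $A$ and the items of $J$, and $b(P)=1$. Claim 12 gives $|J|\le5$, so $|P|\le2+4+5$. ∎

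By Claim 14 and (F2), every piece satisfies $e(P)+b(P)/2\le|P|$. Equation (3) now gives $m\le n$, a contradiction. This completes the proof of Lemma 9. ∎
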